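# A proof by one separation of the conjugate and subdifferential formulae for composed convex functions

Claude

*Autonomous unpublished manuscript*

**Key words** Composed convex functions, conjugate functions, constraint qualifications, separation, subdifferentials

**MSC (2020)** Primary: 46N10; Secondary: 49N15, 90C25

Consider $f+g\circ h$ in separated locally convex spaces, where $f$ and $g$ are proper, convex and lower-semicontinuous, $g$ is $K$-increasing for a closed convex cone $K$, and $h$ is $K$-convex and $K$-epi-closed. Assume that this function is finite at some point. Boţ, Grad and Wanka showed that a closedness condition is equivalent to the usual formula for its conjugate and implies the usual formula for its subdifferential. We give a short proof of their theorem under exactly these hypotheses. The only result it quotes is the strict separation of a compact convex set from a closed convex set, applied once, in a primal space. The same argument yields their refined formulae, in which $f$ and $h$ occur separately.

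## 1 Introduction

The conjugate and the subdifferential of $f+g\circ h$ are classically computed under interiority conditions, for which we refer to Combari, Laghdir and Thibault [8] and Zălinescu [15]. Boţ, Grad and Wanka [3, Theorem 3.3] found a condition that is both necessary and sufficient for the conjugate formula: a certain set built from epigraphs of conjugates must be closed regarding a subspace. Their theorem extends the result of Boţ and Wanka [5] for linear $h$.

The difficulty is to identify a section of the weak* closure of this set. In [3] this is done with the formula $\operatorname{epi}(F+G)^*=\operatorname{cl}(\operatorname{epi}F^*+\operatorname{epi}G^*)$, quoted from [5]. The other standard route uses a perturbation function; see Burachik, Jeyakumar and Wu [6], and also [2] and [4]. Short versions of the closure computation in finite dimensions, under stronger semicontinuity hypotheses, are given by Burke, Hoheisel and Nguyen [7, Lemma 10, Theorem 12] and Vielma [14, Theorem 3.1]. Both routes rest on biconjugation at two levels. The Fenchel–Moreau theorem is used first to recover the primal data from their conjugates, and then in the dual space, for an infimal convolution or a marginal function.

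The proof given here needs neither step. A weak* neighbourhood involves only finitely many primal points, so it is enough to separate a polytope from a closed convex set formed directly from $f$, $g$ and $h$. The polytope contains a point lying vertically below that set, which rules out vertical hyperplanes. The coefficients of the separating hyperplane are the required multipliers.

The theorems below are known, and our contribution is the proof. Its ingredients have precedents. Passing to the $K$-epigraph of $h$ is taken from [3]. Duplicating a variable to turn a sum into a restriction to a diagonal is a standard device; see Fitzpatrick and Simons [9] for the calculus of sums and compositions without constraint qualifications. Separating graphs over a compact convex set is the classical way of approximating affine functions (cf. Phelps [12, Section 4]). Multipliers that work up to a vanishing linear error go back to the limiting Lagrangians of Duffin, Jeroslow and Borwein (cf. [1], [10]). The passage from conjugates to subdifferentials is the usual Young–Fenchel argument, as in [3] and [14].

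Section 2 fixes the notation and the hypotheses. Section 3 contains the complete proof of the main theorem, followed by that of its refinement. The last two sections briefly recover the consequences for duality and two special cases.

## 2 Preliminaries

Let $X$ and $Y$ be real separated locally convex spaces, with duals $X^*$ and $Y^*$ carrying the weak* topologies. Let $K\subseteq Y$ be a non-empty closed convex cone and $K^*=\{\lambda\in Y^*:\langle\lambda,k\rangle\ge0\ \forall k\in K\}$. We write $y\le_K y'$ when $y'-y\in K$, and adjoin to $Y$ a greatest element $\infty$, obtaining $Y^\bullet$. The closure, the convex hull and the indicator function of a set are denoted by $\operatorname{cl}$, $\operatorname{co}$ and $\delta$. We write $\min$ or $\max$ for an extremum that is attained, possibly with an infinite value.

The *conjugate* of a proper function $\phi:X\to\mathbb R\cup\{+\infty\}$ is $\phi^*(p)=\sup_x\{\langle p,x\rangle-\phi(x)\}$. It never takes the value $-\infty$. For $x\in\operatorname{dom}\phi$, the *Young–Fenchel gap*
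$$\phi(x)+\phi^*(p)-\langle p,x\rangle$$
is non-negative, and it vanishes exactly when $p\in\partial\phi(x)$. These facts are immediate from the definitions and need no convexity.

For $h:X\to Y^\bullet$ put $\operatorname{dom}h=\{x:h(x)\in Y\}$. For $\lambda\in K^*$, the function $\lambda h$ equals $\langle\lambda,h(\cdot)\rangle$ on $\operatorname{dom}h$ and $+\infty$ elsewhere.

**Definition 2.1** The function $h$ is *$K$-convex* if its *$K$-epigraph*
$$\operatorname{epi}_Kh=\{(x,y)\in\operatorname{dom}h\times Y:h(x)\le_Ky\}$$
is convex, and *$K$-epi-closed* if this set is closed. A function $g$ on $Y$ is *$K$-increasing* if $y\le_Ky'$ implies $g(y)\le g(y')$.

**Definition 2.2** ([3]) A set $M$ is *closed regarding* a subspace $Z$ if $M\cap Z=\operatorname{cl}(M)\cap Z$.

Throughout the paper we assume the hypotheses of [3]:

- $f:X\to\mathbb R\cup\{+\infty\}$ and $g:Y\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower-semicontinuous;
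- $g$ is $K$-increasing, and $g(\infty)=+\infty$;
- $h:X\to Y^\bullet$ is proper, $K$-convex and $K$-epi-closed;
- $(h(\operatorname{dom}f)+K)\cap\operatorname{dom}g\ne\emptyset$.

Put $\varphi=f+g\circ h$, so that $\operatorname{dom}\varphi=\operatorname{dom}f\cap h^{-1}(\operatorname{dom}g)$. Since $g$ is $K$-increasing, the last hypothesis provides a point $x_0\in\operatorname{dom}\varphi$. We fix it and set $y_0=h(x_0)$. In particular, $\varphi$, $f+\lambda h$ and $\lambda h$ are proper for all $\lambda\in K^*$.

The only external result we use is the strict separation theorem.

**Lemma 2.3** ([13, Theorem 3.4(b)]) *Let $C$ and $D$ be disjoint non-empty convex subsets of a real locally convex space, with $C$ closed and $D$ compact. Then there are a continuous linear functional $L$ and $s\in\mathbb R$ such that $L\le s$ on $C$ and $L>s$ on $D$.*

## 3 Conjugate and subdifferential of composed functions

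The set considered in [3] is
$$M=\{0\}\times\operatorname{epi}g^*+\bigcup_{\lambda\in K^*}\{(a,-\lambda,r):(a,r)\in\operatorname{epi}(f+\lambda h)^*\}.$$
In other words, $M$ consists of the triples $(a,\mu-\lambda,s)\in X^*\times Y^*\times\mathbb R$ with
$$\lambda\in K^*,\qquad (f+\lambda h)^*(a)+g^*(\mu)\le s. \tag{3.1}$$

**Proposition 3.1** *Every $(a,b,s)\in\operatorname{cl}M$ satisfies*
$$\langle a,x\rangle+\langle b,h(x)\rangle-s\le\varphi(x)\qquad\forall x\in\operatorname{dom}\varphi. \tag{3.2}$$

Proof. If $b=\mu-\lambda$ and (3.1) holds, the definition of the conjugates gives
$$\big[\langle a,x\rangle-f(x)-\langle\lambda,h(x)\rangle\big]+\big[\langle\mu,h(x)\rangle-g(h(x))\big]\le s,$$
which is (3.2). For fixed $x$, the left-hand side of (3.2) is continuous in $(a,b,s)$, so the inequality extends to $\operatorname{cl}M$. □

The next statement carries the whole difficulty of the theorem.

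**Proposition 3.2** *For $p\in X^*$ and $r\in\mathbb R$, one has $(p,0,r)\in\operatorname{cl}M$ if and only if $\varphi^*(p)\le r$.*

Proof. "⇒" This is (3.2) with $b=0$.

"⇐" As $\operatorname{cl}M$ is closed, we may assume $\varphi^*(p)<r$. Let $S\subseteq X\times Y$ be finite and non-empty, with $S=-S$. By the definition of the weak* topology, it suffices to find $(a,b,r)\in M$ such that $w=(a-p,b)$ satisfies $\langle w,u\rangle<1$ for all $u\in S$.

Put
$$z_0=(x_0,y_0),\qquad c=\varphi(x_0)-\langle p,x_0\rangle+r>0,\qquad B=\operatorname{co}\big(\{0\}\cup(z_0+cS)\big).$$
The polytope $B$ contains $z_0$, because $S$ is symmetric. In $X\times Y\times Y\times\mathbb R$ consider
$$\begin{aligned}
C&=\{(x,y,v,t):(x,y)\in\operatorname{epi}_Kh,\ f(x)+g(v)\le t\},\\
D&=\{(x,y,y,\langle p,x\rangle-r):(x,y)\in B\}.
\end{aligned}$$
The set $C$ is closed and convex by the hypotheses, and $D$ is compact and convex. They are disjoint, since $(x,y)\in\operatorname{epi}_Kh$ implies $f(x)+g(y)\ge\varphi(x)>\langle p,x\rangle-r$. Lemma 2.3 gives $s\in\mathbb R$ and a continuous linear functional
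$$L(x,y,v,t)=\langle a,x\rangle-\langle\lambda,y\rangle+\langle\mu,v\rangle-\tau t$$
with $L\le s$ on $C$ and $L>s$ on $D$. Comparing the points $(x_0,y_0,y_0,\varphi(x_0))\in C$ and $(x_0,y_0,y_0,\varphi(x_0)-c)\in D$, we get $\tau>0$. After rescaling, $\tau=1$.

Consider first the inequality on $C$. Adding an element of the cone $K$ to $y$ preserves $C$, so $\lambda\in K^*$. Taking $y=h(x)$ and $t=f(x)+g(v)$, and then the supremum over $x\in\operatorname{dom}f\cap\operatorname{dom}h$ and $v\in\operatorname{dom}g$, we obtain (3.1). Thus $(a,b,s)\in M$ for $b=\mu-\lambda$.

With $w=(a-p,b)$, the inequality on $D$ reads
$$\langle w,z\rangle+r-s>0\qquad\forall z\in B. \tag{3.3}$$
For $z=0$ it gives $s<r$, so $(a,b,r)\in M$. For $z=z_0-cu$ with $u\in S$, it gives
$$c\,\langle w,u\rangle<\langle w,z_0\rangle+r-s\le c,$$
where the last inequality is (3.2) for $(a,b,s)$ at $x_0$. Hence $\langle w,u\rangle<1$. □

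The constraint qualification of [3] is

$(CQ)$ $\quad M$ is closed regarding the subspace $X^*\times\{0\}\times\mathbb R$.

**Theorem 3.3** ([3, Theorem 3.3]) *Under the hypotheses of Section 2, the following hold.*

(a) *$(CQ)$ holds if and only if, for every $p\in X^*$,*
$$(f+g\circ h)^*(p)=\min_{\lambda\in K^*}\{g^*(\lambda)+(f+\lambda h)^*(p)\}.$$

(b) *If $(CQ)$ holds, then for every $x\in\operatorname{dom}f\cap h^{-1}(\operatorname{dom}g)$,*
$$\partial(f+g\circ h)(x)=\bigcup_{\lambda\in\partial g(h(x))}\partial(f+\lambda h)(x).$$

Proof. (a) Fix $p\in X^*$. By Proposition 3.2 and (3.1), $M$ is closed regarding $\{p\}\times\{0\}\times\mathbb R$ exactly when, for all $r\in\mathbb R$,
$$\varphi^*(p)\le r\iff\exists\lambda\in K^*:\ g^*(\lambda)+(f+\lambda h)^*(p)\le r. \tag{3.4}$$
The formula at $p$ clearly implies (3.4). Conversely, "⇐" in (3.4) shows that no term of the minimum is smaller than $\varphi^*(p)$. If $\varphi^*(p)=+\infty$, every $\lambda$ therefore attains this value. Otherwise "⇒" with $r=\varphi^*(p)$ provides a $\lambda$ attaining it. Now let $p$ vary.

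(b) Every $\lambda\in\partial g(h(x))$ lies in $K^*$, since $-\langle\lambda,k\rangle\le g(h(x)-k)-g(h(x))\le0$ for $k\in K$. By (a), $p\in\partial\varphi(x)$ if and only if some $\lambda\in K^*$ satisfies
$$\varphi(x)+g^*(\lambda)+(f+\lambda h)^*(p)-\langle p,x\rangle\le0.$$
The left-hand side is the sum of the two Young–Fenchel gaps
$$\big[g(h(x))+g^*(\lambda)-\langle\lambda,h(x)\rangle\big]+\big[(f+\lambda h)(x)+(f+\lambda h)^*(p)-\langle p,x\rangle\big].$$
It is non-positive exactly when both vanish, that is, when $\lambda\in\partial g(h(x))$ and $p\in\partial(f+\lambda h)(x)$. □

**Remark 3.4** The proof above is complete as it stands. It uses no biconjugate, no infimal convolution and no separation in a dual space. It does not need the convexity of $M$, or even the existence of affine minorants of $f$ and $g$. Convexity and semicontinuity enter only through the fact that $C$ is closed and convex.

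In particular, $\varphi$ and the functions $\lambda h$ need not be lower-semicontinuous. An example in the spirit of Penot and Théra [11] shows that this situation does occur.

**Example 3.5** Let $X=\mathbb R$, $Y=\mathbb R^2$, $K=\mathbb R^2_+$, $f=0$ and $g(y_1,y_2)=y_2$. Let $h(x)=(1/x,0)$ for $x>0$ and $h(x)=\infty$ otherwise. The hypotheses of Section 2 hold, but $\varphi=\delta_{(0,+\infty)}$ is not lower-semicontinuous. For $\lambda=(0,1)$ we have $g^*(\lambda)=0$ and $\lambda h=\varphi$, while $g^*=+\infty$ elsewhere. Thus the formula in Theorem 3.3(a) holds, and so does $(CQ)$. □

The second constraint qualification of [3] concerns the set
$$N=\{(\beta+a,\mu-\lambda,s):\lambda\in K^*,\ f^*(\beta)+(\lambda h)^*(a)+g^*(\mu)\le s\},$$
where $\beta,a\in X^*$, $\mu\in Y^*$ and $s\in\mathbb R$. It reads

$(\overline{CQ})$ $\quad N$ is closed regarding the subspace $X^*\times\{0\}\times\mathbb R$.

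To treat it, we give $f$ its own copy of the variable $x$.

**Proposition 3.6** *For $p\in X^*$ and $r\in\mathbb R$, one has $(p,0,r)\in\operatorname{cl}N$ if and only if $\varphi^*(p)\le r$.*

Proof. Since $(f+\lambda h)^*(\beta+a)\le f^*(\beta)+(\lambda h)^*(a)$, we have $N\subseteq M$. This gives "⇒".

For "⇐", assume $\varphi^*(p)<r$ and take $S$, $c$ and $B$ as in the proof of Proposition 3.2. Separate the closed convex set
$$C'=\{(x',x,y,v,t):(x,y)\in\operatorname{epi}_Kh,\ f(x')+g(v)\le t\}$$
from the compact convex set $D'=\{(x,x,y,y,\langle p,x\rangle-r):(x,y)\in B\}$, which is disjoint from it for the same reason as before. The separating functional has one further term, $\langle\beta,x'\rangle$. The two points over $(x_0,x_0,y_0,y_0)$ again allow us to take $\tau=1$.

The inequality on $C'$ gives $\lambda\in K^*$ and $f^*(\beta)+(\lambda h)^*(a)+g^*(\mu)\le s$. Hence $(\beta+a,\mu-\lambda,s)\in N\subseteq M$. The inequality on $D'$ is (3.3) with $w=(\beta+a-p,\mu-\lambda)$. As before, $z=0$ gives $(\beta+a,\mu-\lambda,r)\in N$, and $z=z_0-cu$ together with (3.2) gives $\langle w,u\rangle<1$ for all $u\in S$. □

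**Theorem 3.7** ([3, Theorem 3.8]) *Under the hypotheses of Section 2, the following hold.*

(a) *$(\overline{CQ})$ holds if and only if, for every $p\in X^*$,*
$$(f+g\circ h)^*(p)=\min_{\lambda\in K^*,\ \beta\in X^*}\{g^*(\lambda)+f^*(\beta)+(\lambda h)^*(p-\beta)\}.$$

(b) *If $(\overline{CQ})$ holds, then for every $x\in\operatorname{dom}f\cap h^{-1}(\operatorname{dom}g)$,*
$$\partial(f+g\circ h)(x)=\partial f(x)+\bigcup_{\lambda\in\partial g(h(x))}\partial(\lambda h)(x).$$

Proof. (a) By definition, $(p,0,r)\in N$ exactly when some term of the minimum is at most $r$. The proof of Theorem 3.3(a) now applies, with Proposition 3.6 in place of Proposition 3.2.

(b) By (a), $p\in\partial\varphi(x)$ if and only if some $\lambda\in K^*$ and $\beta\in X^*$ satisfy
$$\varphi(x)+g^*(\lambda)+f^*(\beta)+(\lambda h)^*(p-\beta)-\langle p,x\rangle\le0.$$
The left-hand side is the sum of the Young–Fenchel gaps of $g$ at $(h(x),\lambda)$, of $f$ at $(x,\beta)$ and of $\lambda h$ at $(x,p-\beta)$. It is non-positive exactly when all three vanish. Since $\partial g(h(x))\subseteq K^*$, this is the assertion. □

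## 4 Conjugate duality

The proofs of Theorems 3.3(a) and 3.7(a) treat each $p$ separately. Taking $p=0$ and using $\inf\varphi=-\varphi^*(0)$, we obtain the following statement.

**Theorem 4.1** *Under the hypotheses of Section 2, $M$ is closed regarding $\{0\}\times\{0\}\times\mathbb R$ if and only if*
$$\inf_{x\in X}\varphi(x)=\max_{\lambda\in K^*}\{-g^*(\lambda)-(f+\lambda h)^*(0)\},$$
*and $N$ is closed regarding the same subspace if and only if*
$$\inf_{x\in X}\varphi(x)=\max_{\lambda\in K^*,\ \beta\in X^*}\{-g^*(\lambda)-f^*(\beta)-(\lambda h)^*(-\beta)\}.$$

**Remark 4.2** This contains [3, Theorems 4.3 and 4.7]. The conditions used there involve the function $\psi(p,q)=\inf\{s:(p,q,s)\in M\}$, for which $M\subseteq\operatorname{epi}\psi\subseteq\operatorname{cl}M$. They require $\operatorname{epi}\psi$ to be closed regarding $X^*\times\{0\}\times\mathbb R$, and they ensure that every $(0,0,r)\in\operatorname{epi}\psi$ belongs to $M$, respectively to $N$. As $\operatorname{cl}N\subseteq\operatorname{cl}M=\operatorname{cl}\operatorname{epi}\psi$, they imply the corresponding conditions of Theorem 4.1.

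## 5 Special cases

### 5.1 The case $f=0$

Here $f^*=\delta_{\{0\}}$, so $M=N$ and the two constraint qualifications coincide. By Theorem 3.3, they hold exactly when
$$(g\circ h)^*(p)=\min_{\lambda\in K^*}\{g^*(\lambda)+(\lambda h)^*(p)\}\qquad\forall p\in X^*.$$
In that case $\partial(g\circ h)(x)=\bigcup_{\lambda\in\partial g(h(x))}\partial(\lambda h)(x)$ for all $x\in h^{-1}(\operatorname{dom}g)$. This is [3, Theorem 5.1].

### 5.2 The case $h$ linear

Let $K=\{0\}$ and let $h=A$ be linear and continuous, with $A(\operatorname{dom}f)\cap\operatorname{dom}g\ne\emptyset$. Then $(f+\lambda A)^*(a)=f^*(a-A^*\lambda)$ for all $\lambda\in Y^*$. Consequently the linear homeomorphism $(a,b,s)\mapsto(a+A^*b,s,b)$ maps $M$ onto $R\times Y^*$, where
$$R=\operatorname{epi}f^*+\{(A^*\mu,s):(\mu,s)\in\operatorname{epi}g^*\}.$$
So $(CQ)$ means that $R$ is closed. By Theorem 3.3, this holds exactly when
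$$(f+g\circ A)^*(p)=\min_{\lambda\in Y^*}\{g^*(\lambda)+f^*(p-A^*\lambda)\}\qquad\forall p\in X^*.$$
In that case $\partial(f+g\circ A)(x)=\partial f(x)+A^*\partial g(Ax)$ for all $x\in\operatorname{dom}f\cap A^{-1}(\operatorname{dom}g)$, because $\partial(f+\lambda A)(x)=\partial f(x)+A^*\lambda$. This is the theorem of Boţ and Wanka [5, Theorem 3.1].
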